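# Network Design Meets Federated Learning over Satellite Constellations: Constant-Factor Degree-Bounded Spanning Forests for Metric Latencies in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning over satellites can aggregate models along a spanning forest. The forest must respect the number of laser terminals per satellite while keeping latency and energy small. Even for one tree and latency alone, this is the bounded-degree minimum-diameter spanning tree problem, a close relative of freeze-tag, whose best published approximation ratio in general metrics is $O(\sqrt{\log N})$.

We consider one snapshot of $N$ satellites with $M\ge3$ terminals each, a common transmit power, and link latencies that form a metric. Either the roots are prescribed, or only the number of trees is bounded. For every integer $m\ge1$ and every $\varepsilon\in(0,1]$, we give a deterministic algorithm with running time $N^{O((\log N)^{1/m})}$. Its forest obeys the terminal limit exactly, has $O(m/\varepsilon)$ times the optimal latency, and uses at most $2+\varepsilon$ times the energy of a minimum spanning forest. A constant factor is therefore attainable in time $N^{O(\log^\delta N)}$ for every fixed $\delta>0$. In polynomial time our latency factor is $O(\log\log N)$, and a polynomial-time constant factor remains open.

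**Index Terms.** Low Earth orbit satellites, federated learning, degree-bounded spanning forests, freeze-tag, approximation algorithms.

## I. Introduction

Inter-satellite laser links let a constellation train a model without ground stations. In Fed-Span, Nadimi et al. [1] group the satellites into virtual constellations (VCs). Each VC aggregates and dispatches models over a rooted tree. The latency of such a phase is the height of the resulting forest, its energy is the forest's weight, and the laser terminals bound its degrees.

### A. Motivation and Dimensions of Innovation

*1) Motivation and Related Work:* Fed-Span selects clusters, roots and links by successive geometric programming. Its guarantee concerns stationary points and does not compare the forest with an optimal one. Later satellite systems also confront fan-out limits [2] or use spanning arborescences as a heuristic [3]. This leaves a basic question: *how close to the optimal latency and energy can an efficient algorithm come without exceeding the terminal limit?*

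Without a degree bound, shallow-light trees give constant factors for both objectives [4]. In non-metric graphs, degree and diameter can be approximated together within polylogarithmic factors if the degree bound is violated [5], [6]. The quasi-polynomial algorithm for degree-bounded directed Steiner trees also violates it [7]. A satellite cannot add terminals, so these violations matter.

With a hard degree bound and metric latencies, the one-tree case is a long-standing problem. For binary trees it is essentially freeze-tag, in which awake robots travel to wake sleeping ones. Freeze-tag is NP-hard to approximate below $5/3$ [8]. Constant factors are known for stars, for fixed-dimensional geometric spaces [8], and for unweighted graphs with one robot per vertex [9]. For general metrics, Könemann, Levin and Sinha [10] obtained $O(\sqrt{\log N})$, which to our knowledge remains the best published ratio (see also [11]).

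A forest adds another difficulty. In a one-tree instance, any two satellites are within twice the optimal latency of each other, so any informed satellite can help anywhere. With several roots, every region must be served locally. Hence a second question: *can clusters, roots and links be chosen jointly with only a constant loss?*

*2) Dimensions of Innovation:* Our algorithm, Hub-Span, rests on four ideas.

**(Dimension 1) Undersized Hubs:** We never search for a tree as large as an optimal one. Wherever a shallow tree on $s^{20}$ satellites exists, it suffices to find one on $s$ satellites. We call these trees *hubs*.

**(Dimension 2) Coverage by One Flow:** Hub sizes grow doubly exponentially. Every hub can then be overloaded polynomially at constant cost, and covering all satellites becomes a single-commodity flow problem.

**(Dimension 3) Disjoint Cores:** Hubs of different sizes may overlap. An entropy weighting and discrepancy rounding shrink all of them to disjoint cores.

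**(Dimension 4) Additive Losses:** Large hubs are assembled recursively from small ones. The approximation ratio grows only linearly with the depth of this recursion.

Several ingredients have earlier sources. Rewiring children through their siblings is a standard way to reduce degree [9], [12]. The energy step follows the tour-cutting idea of shallow-light trees [4], and the rounding is that of Beck and Fiala [13]. Our backtracking search is related to recursive greedy methods [14] and max-min degree arborescences [15]. Telescoping ball sizes, which we use to bound the running time, appear in metric Ramsey theory [16].

### B. Overview and Summary of Contributions

All results assume metric latencies and $M\ge3$.

- We reduce joint clustering, root selection and tree formation to finding one undersized hub. The reduction takes polynomial time and loses a constant factor (Propositions 2–4).
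- We find hubs within a factor $O(m)$ in time $N^{O((\log N)^{1/m})}$ (Proposition 1).
- Within that time, we obtain one forest with latency ratio $O(m/\varepsilon)$ and energy ratio $2+\varepsilon$ (Theorem 1).
- We deduce what are, to our knowledge, the first quasi-polynomial constant-factor approximations for freeze-tag and bounded-degree minimum-diameter spanning trees in general metrics (Corollary 2).

## II. System Model and Design Considerations

### A. Modeling of Links and Terminals

Let $\mathcal N$ be a set of $N\ge4$ satellites, each with $M\ge3$ terminals. Let $d(u,v)\ge0$ be the time needed to send one model from $u$ to $v$ during the phase under consideration. Logarithms are base two.

**Assumption 1 (Metric Latencies).** *The function $d$ is finite and symmetric, satisfies $d(u,u)=0$, and obeys the triangle inequality.*

Unless stated otherwise, a *tree* is a rooted tree on a subset of $\mathcal N$ with at most $M$ children per vertex. Its *height* $h(T)$ is the largest $d$-length of a path from its root. To *trim* a tree is to delete leaves until a desired size remains.

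### B. Virtual Constellations, Latency and Energy

We allow two root requirements.

- **(R1)** The roots are a prescribed set $\mathcal R$.
- **(R2)** There are at most $C$ roots, chosen freely, where $1\le C\le N$.

A rooted spanning forest $F$ is *feasible* if it meets the root requirement and every degree is at most $M$. Its trees are the VCs, and single-satellite VCs are allowed. Its latency $h(F)$ is the largest height of its trees. With the transmit power normalized to one, its energy $E(F)$ is its total edge length.

Let $D^\star$ be the least latency of a feasible forest. Let $E^\star$ be the least energy of a spanning forest that meets the root requirement, with no limit on degree or height.

**Remark 1 (Scope of the Model).** With identical terminals and no Doppler correction, the rate model of [1] gives $d\propto1/\ln(1+x)$. Here the signal-to-noise ratio $x$ is inversely proportional to the squared distance. For $x\ge4$ we have $\ln(1+x)\ge2x/(1+x)$, so latency per unit distance is nonincreasing. Assumption 1 therefore holds for satellites that can all link to one another with $x\ge4$.

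It also holds when $d$ is shortest-path latency through a relay layer and $M$ counts model streams. It fails if some pairs cannot communicate at all. In arbitrary graphs of that kind, even the existence of a feasible tree is NP-complete [17].

## III. Fundamentals of the Tree Structures

### A. Rewiring

Sort the children of a vertex $u$ by distance from $u$ as $c_1,\dots,c_n$. Their *$f$-ary rewiring* keeps the edge $uc_1$ and arranges $c_1,\dots,c_n$ as a complete $f$-ary tree in breadth-first order. Every sibling edge on the way to $c_i$ has length at most $2d(u,c_i)$. If the arrangement has depth $\ell$, the new path from $u$ to $c_i$ thus has length at most $(1+2\ell)d(u,c_i)$.

**Lemma 1 (Degree Reduction).** *Let $p\ge1$ be an integer. Suppose that a digraph on $\mathcal N$ has out-degrees at most $M^p$, and that every satellite is reachable from a set $\mathcal R$ by a path of length at most $h$. In polynomial time one can find a spanning forest with roots $\mathcal R$ and height at most $5(1+4p)h$. Each root has at most one child, and every other vertex has at most $M-1$.*

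*Proof.* Take a shortest-path forest from $\mathcal R$ and apply $(M-1)$-ary rewiring at every vertex. The arrangements have depth at most $2p$, because $M\le(M-1)^2$. Every vertex now has at most $M$ children. Then apply $(M-2)$-ary rewiring at every vertex. These arrangements have depth at most two. ∎

### B. Blocks and Pieces

The *tour* of a tree $T$ lists the vertices of a depth-first walk, with repetitions. It has $2|T|-1$ entries, and each vertex occurs at most $M+1$ times.

A *block* $x$ is an interval of the tour. Its vertices form a subtree, whose top vertex we denote by $\phi(x)$. If $x$ has at least $(M+1)S$ entries, its *$S$-piece* $P(x)$ consists of its $S$ vertices nearest to $\phi(x)$ along $T$, with ancestors first in ties. This piece is a tree rooted at $\phi(x)$, and we write $\rho(x)$ for its height.

A sub-block $y$ of $x$ is *far* if the distance from $\phi(x)$ to $\phi(y)$ along $T$ is at least $\rho(x)$.

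**Lemma 2 (Properties of Blocks).**

*(a) A vertex occurs in at most $M+1$ members of any family of disjoint blocks.*

*(b) Among disjoint sub-blocks of $x$, at most $(M+1)S$ are not far.*

*(c) In a nested chain of blocks, the tops lie in order on a path from the root. If each block is far in the preceding one, then the sum of $\rho(x)$ over the chain is at most $h(T)$. The value of $S$ may vary along the chain.*

*Proof.* Part (a) follows from the number of occurrences in the tour. If $y$ is not far, then $\phi(y)\in P(x)$, so (a) gives (b). For (c), charge each $\rho(x)$ to the path from $\phi(x)$ to the next top. Charge the last one to a longest path in the last piece. These paths concatenate to a downward path of $T$. ∎

## IV. Hub-Span Operations

Hub-Span has five phases. The first four use a guess $D>0$ for $D^\star$ and the scales

$$\sigma_k=M^{2^{k+1}},\qquad L_k=\sigma_k^{256},\qquad k\ge1.$$

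Thus $\sigma_1\ge81$, $\sigma_{k+1}=\sigma_k^2$ and $L_{k+1}=L_k^2$.

### A. Phase 1: Hub Packing

**Proposition 1 (Finding a Hub).** *For every integer $m\ge1$ there are a number $1\le\alpha=O(m)$ and a deterministic procedure $\mathrm{Find}(X,s,\tau)$, where $X\subseteq\mathcal N$ and $\tau>0$, running in time $N^{O((\log N)^{1/m})}$. It either fails or returns a tree in $X$ with $s$ vertices and height at most $\alpha\tau$. It does not fail if $X$ contains a tree with $s^{20}$ vertices and height at most $\tau$.*

*Proof.* See Appendix A. ∎

Treat each $k$ with $\sigma_k\le N$ separately, starting from $X=\mathcal N$. Go through the values $t=iD/2^k$, for $i=1,\dots,2^k$, in increasing order. For each value, call $\mathrm{Find}(X,\sigma_k^6,t)$ until it fails, removing every returned tree from $X$. The returned trees are the *hubs of class $k$*.

Hubs of one class are disjoint. By Proposition 1, every grid value $t$ has the following property.

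**(P)** Every tree with $\sigma_k^{120}$ vertices and height at most $t$ meets a class-$k$ hub of height at most $\alpha t$.

### B. Phase 2: Core Selection

**Proposition 2 (Disjoint Cores).** *In polynomial time one can choose, for every class-$k$ hub $G$, a tree on $\sigma_k$ of its vertices with height at most $h(G)$. These trees, called cores, are pairwise disjoint across all classes.*

*Proof.* See Appendix B. ∎

### C. Phase 3: Root Selection and Routing

Let $o(G)$ be the root of a hub. For distinct hubs define

$$\omega(G,G')=d(o(G),o(G'))+2h(G)+2h(G').$$

A single satellite counts as a hub of height zero in this formula. The function $\omega$ obeys the triangle inequality.

Under (R1), let $Y=\mathcal R$, $V_y=\{y\}$ and $\nu_y=1$. Under (R2), let $Y$ be a maximal set with pairwise distances greater than $2D$. Assign every satellite to a nearest $y\in Y$, and let $V_y$ be the resulting cell. In this case introduce real variables satisfying

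$$1\le\nu_y\le|V_y|,\qquad\sum_{y\in Y}\nu_y\le C.\tag{1}$$

Put $\Lambda=21\alpha D$. The flow network has three kinds of nodes.

- Each $y\in Y$ has a source $(y,k)$, with supply at most $\nu_yL_{k+1}$, for $k=0$ and for every class $k$.
- Each class-$k$ hub $G$ has a copy $(G,\theta)$ for every multiple $\theta\in[0,2\Lambda]$ of $\Lambda/2^k$. Each copy has throughput at most $L_{k+1}$.
- Each satellite $v$ has a sink with demand one.

Its arcs are uncapacitated:

- $(y,0)\to v$, if $d(y,v)\le2\Lambda$;
- $(y,k)\to(G,\theta)$, if $G$ has class $k$ and $\omega(y,G)\le\theta$;
- $(G,\theta)\to(G',\theta')$, if $G'$ is one class below $G$ and $\theta+\omega(G,G')\le\theta'$;
- $(G,\theta)\to v$, if $G$ has class one and $\theta+\omega(G,v)\le2\Lambda$.

Meeting all demands, subject to (1) under (R2), is a linear program of polynomial size.

**Proposition 3 (Feasibility of the Routing).** *If $D\ge D^\star$, this linear program is feasible.*

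*Proof.* See Appendix C. ∎

Given a solution, open any $\lfloor\nu_y\rfloor$ satellites of $V_y$ as roots. Raise the supplies to the integers $2\lfloor\nu_y\rfloor L_{k+1}$. The network remains feasible, so a maximum-flow computation gives an integral flow meeting all demands.

### D. Phase 4: Link Formation

**Proposition 4 (From Flow to Forest).** *The cores and the integral flow yield, in polynomial time, a spanning forest of height $O(\alpha D)$ whose roots are the opened satellites. Each root has at most one child, and every other vertex has at most $M-1$.*

*Proof.* See Appendix D. ∎

### E. Phase 5: Energy Reduction

**Proposition 5 (Making the Forest Light).** *Let $F$ be a feasible forest with at most $M-1$ children per vertex, and let $\varepsilon>0$. In polynomial time one can find a feasible forest with height at most $(3+12/\varepsilon)h(F)$ and energy at most $(2+\varepsilon)E^\star$.*

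*Proof.* See Appendix E. ∎

## V. Performance Analysis of Hub-Span

**Theorem 1 (General Performance of Hub-Span).** *Suppose that Assumption 1 holds and $M\ge3$. Under either root requirement, for every integer $m\ge1$ and every $\varepsilon\in(0,1]$, one can deterministically compute a feasible forest $F$ with*

$$h(F)\le O(m/\varepsilon)\,D^\star,\qquad E(F)\le(2+\varepsilon)E^\star,$$

*in time $N^{O((\log N)^{1/m})}$. The implied constants are absolute.*

*Proof.* If $D^\star=0$, chain the satellites within each group at mutual distance zero. Otherwise, the length $\ell$ of the longest edge of an optimal forest satisfies $\ell\le D^\star\le N\ell$. Hence one of the values $2^id(u,v)$, with $0\le i\le\lceil\log N\rceil$, lies in $[D^\star,2D^\star]$.

Run Phases 1–4 for every positive value of this form, discard infeasible guesses, and keep the forest of least height. By Propositions 1–4, its height is $O(m)D^\star$. Now apply Proposition 5. The work consists of polynomially many calls to Find and polynomial additional time. ∎

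**Remark 2 (Interpretation of Theorem 1).** The two benchmarks are optimized separately. With $\varepsilon=1$, the same forest therefore approximates every nonnegative combination of latency and energy within $O(m)$. The theorem does not optimize the learning term of [1]. If the VCs have been fixed for statistical reasons, it applies inside each VC with $C=1$.

The energy constant two cannot be improved against $E^\star$. In a unit star metric with one root, $E^\star=N-1$, whereas every feasible tree has energy at least $2(N-1)-M$.

**Corollary 1 (Two Choices of the Running Time).** *In the setting of Theorem 1, fix $\varepsilon$. For every fixed $\delta\in(0,1]$, the latency ratio $O(1/\delta)$ is attained in time $N^{O(\log^\delta N)}$. The ratio $O(\log\log N)$ is attained in polynomial time.*

*Proof.* Take $m=\lceil1/\delta\rceil$ and $m=\lceil\log\log N\rceil$, respectively. ∎

**Corollary 2 (Freeze-Tag and Minimum Diameter).** *In arbitrary metrics, the following problems have $O(m)$-approximations in time $N^{O((\log N)^{1/m})}$: freeze-tag with any nonempty set of initially awake robots, and the minimum-diameter spanning tree problem with degree bound $M\ge3$.*

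*Proof.* A wake-up schedule is a forest in which roots have at most one child and other vertices have at most two. Such a forest is feasible under (R1) with $M=3$, and Phase 4 returns a forest of this form.

For the second problem, use (R2) with $C=1$. Then $D^\star$ is at most the optimal diameter, and the diameter of our tree is at most twice its height. ∎

In particular, neither problem is NP-hard to approximate within every constant unless NP has quasi-polynomial algorithms.

## VI. Conclusion and Future Work

Under metric latencies, clusters, roots and links can be chosen jointly in quasi-polynomial time, with constant-factor latency and energy and no extra terminals. The constants in our proofs are large, and we report no simulations. Three questions remain open: a constant factor in polynomial time, a version that also bounds the longest link, and joint guarantees that include the learning term.

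## Appendix A: Proof of Proposition 1

### A. Localization

Let $\mu(X,t)$ be the largest number of points of $X$ within distance $t$ of one point of $X$.

**Lemma 3.** *Given $X$ and $t>0$, one can compute in polynomial time subsets $X_j\subseteq X$ of diameter at most $10t$ such that $\sum_j\mu(X_j,t)\le|X|$. Every tree in $X$ of height at most $t$ lies in some $X_j$.*

*Proof.* All balls are taken inside $X$. Process the points in decreasing order of the size of their $2t$-balls. A point becomes a leader, assigned to itself, if its $2t$-ball misses those of all earlier leaders. Otherwise assign it to an earlier leader whose $2t$-ball meets its own.

Let $X_j$ be the union of the $t$-balls of the points assigned to leader $j$. It lies within distance $5t$ of that leader. A tree of height at most $t$ lies in the $t$-ball of its root, and hence in some $X_j$.

A $t$-ball centered in $X_j$ lies in the $2t$-ball of an assigned point, which is no larger than the leader's $2t$-ball. The leaders' balls are disjoint, which gives the bound on the sum. ∎

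### B. The Recursive Procedure

We may assume $m\le\lceil\log\log N\rceil$, since larger values only weaken the claim. Put $g=3m$. Let $Q\ge2$ be the least power of two with $Q^g\ge\log N$, so that $Q^3\le8(\log N)^{1/m}$. For powers of two $K\le\log N$, define

$$\beta=\max\{M+2,Q\},\qquad s(K)=\beta^{K+2},\qquad S(K)=\beta^{10K-4}.$$

Note that $S(K)\ge s(K)^2$. For $K>1$, put $q=\min\{Q,K\}$ and $K'=K/q$. Define

$$\alpha(1)=600,\qquad\alpha(K)=(1+1/g)\,(\alpha(K')+202)+1.$$

The recursion has depth at most $g$, so $\alpha(K)\le\alpha:=3(600+203g)$.

We construct a procedure $\mathrm{Grow}(X,r,K,\tau)$ for inputs with $\operatorname{diam}X\le10r$ and $r\le10\tau$. It either fails or returns a tree in $X$ with $s(K)$ vertices and height at most $\alpha(K)\tau$. We prove by induction that it succeeds whenever $X$ contains a tree with $S(K)$ vertices and height at most $\tau$.

**Base case, $K=1$.** If $\beta=M+2$, then $\beta^3\le M^6$. Arrange any $\beta^3$ points of $X$ as a complete $M$-ary tree, and fail if there are too few points. This tree has depth at most six and height at most $600\tau$.

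Otherwise $\beta=Q$. Enumerate all trees on $Q^3$ points of $X$, in time $N^{O(Q^3)}$, and return one of height at most $\tau$ if it exists.

For $K>1$, write $s'=s(K')$, $S'=S(K')$ and $a=s'/\beta$.

**Step 1 (packing).** Go through $t=i\tau/(gq)$, for $i=1,\dots,gq$, in increasing order. If $t\ge r/10$, the only *domain* at scale $t$ is $(X,r)$. Otherwise the domains are the pairs $(X_j,t)$ from Lemma 3. In both cases every domain has diameter at most $100t$.

For each domain $(X',r')$, call $\mathrm{Grow}(X'\setminus U,r',K',t)$ until it fails or has succeeded $S(K)$ times. Here $U$ is the union of all trees returned so far in this step. Call the returned trees *units*. They are disjoint. A unit found at scale $t$ has height at most $\alpha(K')t$ and diameter at most $100t$ in the metric $d$.

**Step 2 (search).** For units $G$ and $G'$, let

$$c(G,G')=h(G)+\max_{u\in G}d(u,o(G')).$$

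Maintain sets of units $U_0,\dots,U_{q-1}$, initially empty. Define $\mathrm{Search}(G,j,\eta)$ as follows.

- If $j=q-1$, it succeeds exactly when $h(G)\le\eta$.
- Otherwise it scans all units $G'$ once. Whenever $G'\notin U_{j+1}$, it calls $\mathrm{Search}(G',j+1,\eta-c(G,G'))$. It succeeds as soon as $a$ of these calls have succeeded, and fails if the scan ends first.
- A successful call adds $G$ to $U_j$. A failed call restores all the sets to their state before the call.

Try $\mathrm{Search}(G,0,\alpha(K)\tau)$ for each unit $G$ until one call succeeds. If none does, Grow fails.

**Step 3 (output).** A success gives a complete $a$-ary arrangement of units with $q$ levels, in which the units of each level are distinct. Over all its appearances, a unit has at most $qa\le s'$ children. It has at least $s'$ unused child positions, so each child unit can be linked, at its root, from a separate position.

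The resulting digraph has out-degrees at most $M$. By the definition of $c$, all its vertices are reachable from the top root within length $\alpha(K)\tau$. The last level alone contains

$$a^{q-1}s'\ge a^q=\beta^{K+q}\ge s(K)$$

satellites. Take a shortest-path tree and trim it to size $s(K)$.

### C. Why the Search Succeeds

Let $T\subseteq X$ be a tree with $S(K)$ vertices and height at most $\tau$. Put $b=\beta^2S'$. Then $b^q=\beta^{10K-2q}\le S(K)$.

For $j=0,\dots,q-1$, divide the first $b^q$ entries of the tour of $T$ into *level-$j$ blocks* of length $b^{q-j}$. Give each block its $S'$-piece. By Lemma 2(b), a block above the last level has at least $b-\beta S'\ge b':=2\beta S'$ far sub-blocks on the next level. Retain exactly $b'$ of them, working from the top. This gives a complete $b'$-ary hierarchy of blocks.

**Assigning units to blocks.** Let $t(x)$ be $\rho(x)$ rounded up to a grid value of Step 1. The piece $P(x)$ lies in a domain at scale $t(x)$. There are two cases.

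- If that domain's loop ended in failure, the induction hypothesis shows that $P(x)$ meets a unit found at scale at most $t(x)$. Let $G(x)$ be such a unit.
- Otherwise the loop produced $S(K)$ units. There are at most $S(K)$ blocks, so all blocks in this case can receive distinct units $G(x)$ from their respective loops.

In both cases $h(G(x))\le\alpha(K')t(x)$, and all of $G(x)$ lies within distance $101\,t(x)$ of $\phi(x)$. By Lemma 2(a), each unit is assigned to at most $(M+1)s'+1\le\beta s'$ blocks per level.

**Cost of a chain.** Along a chain $x_0\supset\dots\supset x_{q-1}$ of retained blocks, Lemma 2(c) gives $\sum_jt(x_j)\le(1+1/g)\tau$. Hence

$$\sum_{j<q-1}c(G(x_j),G(x_{j+1}))+h(G(x_{q-1}))\le(\alpha(K')+202)\sum_jt(x_j)+\tau\le\alpha(K)\tau.\tag{2}$$

Call the left side the cost of the chain. Define the cost of a chain that starts at a later level in the same way.

**Availability of units.** For a level-$j$ block $x$, define

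$$\Phi(x)=\sum_{i\ge1}\frac{\#\{\text{retained level-}(j+i)\text{ blocks }z\subset x:\ G(z)\in U_{j+i}\}}{(b')^i}.$$

*Claim.* The call $\mathrm{Search}(G(x),j,\eta)$ succeeds if $\eta$ is at least the cost of every chain starting at $x$, and $\Phi(x)\le j/q$ when the call begins.

We use downward induction on $j$. The case $j=q-1$ is immediate. Otherwise, suppose that the scan ends with fewer than $a$ successes. At that moment each $U_{j+i}$ has grown by fewer than $a^i$ units. So $\Phi(x)$ has grown by at most

$$\beta s'\sum_{i\ge1}(a/b')^i\le\frac{2\beta s'a}{b'}=\frac{(s')^2}{\beta S'}\le\frac1q.$$

Thus $\Phi(x)\le(j+1)/q<1$. Now $\Phi(x)$ is the average of $\mathbf 1[G(y)\in U_{j+1}]+\Phi(y)$ over the children $y$ of $x$ in the hierarchy. Some child therefore has $G(y)\notin U_{j+1}$ and $\Phi(y)\le(j+1)/q$.

The sets only grow from one step of the scan to the next, so both facts also held when $G(y)$ was scanned. By induction that call succeeded, which placed $G(y)$ in $U_{j+1}$. This contradiction proves the claim.

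The top block starts with $\Phi=0$. By (2) and the claim, Step 2 succeeds.

### D. Running Time and the Definition of Find

Put $W(X,r)=|X|\,\mu(X,r)\le N^2$. This quantity cannot increase when points are removed from $X$. When Step 1 uses Lemma 3, each $X_j$ has diameter at most $10t<r$, so $|X_j|\le\mu(X,r)$. Consequently

$$\sum_jW(X_j,t)\le\mu(X,r)\sum_j\mu(X_j,t)\le W(X,r).$$

At each of the $gq$ scales, the domains therefore have total $W$ at most that of the calling instance. Each domain receives at most $S(K)$ calls, and calls on empty sets are skipped.

By induction, the total number of calls is at most $W(X,r)$ times the product of $2gq\,S(K)$ over the recursion levels. Since $K$ at least halves at each level, this is at most

$$N^2(2g)^gK\beta^{20K}.\tag{3}$$

Apart from its recursive calls, each call takes time $N^{O(Q^3)}$.

We now define $\mathrm{Find}(X,s,\tau)$. It fails if $s^{20}>N$. Otherwise it applies Lemma 3 with $t=\tau$ and tries every $X_j$, as follows.

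- If $s\le\beta^3$, run the base case with target size $s$.
- Otherwise let $K\ge2$ be the least power of two with $s(K)\ge s$. Run $\mathrm{Grow}(X_j,\tau,K,\tau)$ and trim its output to size $s$.

In the second case $\beta^{K/2}<s$, so $S(K)\le\beta^{10K}<s^{20}\le N$. This gives $K\le\log N$ and the required success guarantee. It also makes (3) polynomial in $N$, because $g=O(\log\log N)$. ∎

## Appendix B: Proof of Proposition 2

### A. Two Useful Lemmas

**Lemma 4 (Deleting Vertices from a Tree).** *Every tree $Z$ with $n\ge2$ vertices carries a probability distribution $\pi_Z$ with the following property. For every set $U$, one can find a tree in $Z\setminus U$ with height at most $h(Z)$ and at least $(n^{1-\pi_Z(U)}-1)/M$ vertices.*

*Proof.* Let $n_v$ be the size of the subtree at $v$. Walk from the root to a uniformly random vertex. On reaching $v$, the walk stops with probability $1/n_v$ and moves to a child $c$ with probability $n_c/n_v$. Let $H_v$ be the entropy of this choice, and put

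$$\pi_Z(v)=\frac{n_vH_v}{n\log n}.$$

These numbers sum to one by the chain rule.

Define $f(v)=1+\sum_cf(c)$ for $v\notin U$. For $v\in U$, define $f(v)=\max_cf(c)$, with $f(v)=1$ at a leaf. Concavity of the logarithm gives

$$\log f(v)\ge\sum_c\frac{n_c}{n_v}\log f(c)+H_v\,\mathbf 1[v\notin U].$$

Unrolling this inequality shows that $f\ge n^{1-\pi_Z(U)}$ at the root.

At each vertex of $U$, keep only a child that maximizes $f$, and then shortcut the vertex. This increases neither the height nor any number of children. If $z(v)$ vertices survive when this is done to the subtree at $v$, induction gives $f(v)\le1+Mz(v)$. The size bound follows. ∎

**Lemma 5 (Beck–Fiala Rounding [13]).** *Suppose that every column of a real matrix $A$ has $\ell_1$-norm at most one. Given a vector $x$ with entries in $[0,1]$, one can find in polynomial time a zero-one vector $\hat x$ with $\|A(\hat x-x)\|_\infty\le1$.*

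*Proof.* Consider the rows whose absolute sum over the fractional coordinates exceeds one. There are fewer such rows than fractional coordinates. Move those coordinates within the kernel of these rows until another coordinate becomes integral, and repeat. Once a row leaves this set, its value changes by at most one. ∎

### B. Choosing the Cores

A class-$k$ hub $G$ contains $\sigma_k$ disjoint subtrees with $\sigma_k^4$ vertices each, which we call its *parts*. To find them, repeatedly detach a lowest subtree with at least $\sigma_k^4$ vertices and trim it. Each detachment removes at most $M\sigma_k^4\le\sigma_k^5$ vertices.

Let $\pi_G$ be the average of $\pi_Z$ over the parts $Z$ of $G$. Then $\pi_G(v)\le1/\sigma_k$ for every $v$.

Process the classes in increasing order, and let $U$ be the union of the cores chosen so far. Before class $k$, we maintain that every unprocessed hub $G$ satisfies

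$$\pi_G(U)\le\sum_{j<k}\frac{10}{\sigma_j}<\frac14.\tag{4}$$

By (4), at least half the parts $Z$ of a class-$k$ hub have $\pi_Z(U)\le1/2$. By Lemma 4, each such part contains a tree avoiding $U$ with at least $(\sigma_k^2-1)/M\ge\sigma_k$ vertices. Trim it to size $\sigma_k$ and call it a *candidate*. All class-$k$ candidates are disjoint.

Spread a total value of three equally over the candidates of each hub. Each candidate receives at most $6/\sigma_k$. Apply Lemma 5 with one column per candidate and two kinds of rows.

- The row of a class-$k$ hub has entry $1/2$ at each of its own candidates.
- The row of a hub $G'$ of higher class has entry $\sigma_k\pi_{G'}(J)/4$ at candidate $J$.

A satellite lies in at most one hub per class, so every column sum is at most

$$\frac12+\frac{\sigma_k^2}{4}\sum_{j>k}\frac1{\sigma_j}\le1.$$

After rounding, every class-$k$ hub has at least $3-2=1$ selected candidate. Keep one as its core. For a higher hub $G'$, the selected candidates have total $\pi_{G'}$-weight at most $6/\sigma_k+4/\sigma_k$. This preserves (4).

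The logarithms need not be evaluated exactly. Both the column bound and the threshold $1/4$ have enough slack to allow rounding all weights up by one percent. ∎

## Appendix C: Proof of Proposition 3

Fix a feasible forest of height at most $D$, and let $\nu_y$ be the number of its roots in $V_y$. Under (R2), the root of the tree containing $y$ is within distance $D$ of $y$. It is farther than $D$ from every other point of $Y$, so it lies in $V_y$. Thus (1) holds.

Consider a tree $T$ of this forest with its root in $V_y$. That root is within distance $2D$ of $y$. If $|T|<L_1$, serve all vertices of $T$ directly from $(y,0)$.

**Chains.** Otherwise choose $k$ with $L_k\le|T|<L_{k+1}$. Take the first $\lfloor|T|/L_k\rfloor$ consecutive blocks of length $L_k$ in the tour of $T$. Subdivide them successively into blocks of lengths $L_{k-1},\dots,L_1$. Give each block of length $L_j$ its $\sigma_j^{120}$-piece.

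For $j\ge2$, such a block has $\sigma_j^{128}$ sub-blocks of length $L_{j-1}$. By Lemma 2(b), at most a fraction $1/\sigma_j$ of them are not far. The number of chains $x_k\supset\dots\supset x_1$ in which each block is far in the preceding one is therefore at least

$$\frac{|T|}{2L_1}\prod_{j\ge2}\left(1-\frac1{\sigma_j}\right)\ge\frac{|T|}{4L_1}.$$

Assign the vertices of $T$ to these chains, at most $4L_1$ to each.

**Routes.** Let $t_j$ be $\rho(x_j)$ rounded up to a positive multiple of $D/2^j$. By (P), the piece $P(x_j)$ meets a class-$j$ hub $G(x_j)$ of height at most $\alpha t_j$. Fix one such hub for each block. Route a vertex $v$ assigned to the chain along

$$(y,k)\to G(x_k)\to\dots\to G(x_1)\to v.$$

By Lemma 2(c), $\sum_jt_j\le2D$. The path $y,\phi(x_k),\dots,\phi(x_1),v$ has length at most $5D$. Also $d(o(G(x_j)),\phi(x_j))\le(\alpha+1)t_j$. Hence the route has $\omega$-length at most

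$$5D+\sum_j\bigl(2(\alpha+1)+4\alpha\bigr)t_j\le21\alpha D=\Lambda.$$

At each hub, round the accumulated length up to the next available $\theta$. This adds at most $\sum_j\Lambda/2^j\le\Lambda$, so the route exists in the network.

**Capacities.** The tree $T$ draws $|T|<L_{k+1}$ units from $(y,k)$, so the supplies suffice. A block of length $L_j$ lies on at most $L_j/L_1$ chains, and thus carries at most $4L_j$ units. By Lemma 2(a), a class-$j$ hub meets at most $(M+1)\sigma_j^6$ such blocks in the whole forest. Its total load is at most $4(M+1)\sigma_j^6L_j\le L_{j+1}$. ∎

## Appendix D: Proof of Proposition 4

**The forest of hubs.** Keep the arcs that carry flow. Merge the copies of each hub, and merge the sources of each $y$. Every sink is then reachable from $Y$ within $\omega$-length $2\Lambda$. Take a shortest-path forest of this digraph.

A class-$j$ hub has $2^{j+1}+1\le\sigma_j$ copies. Since the flow is integral, it has at most $\sigma_jL_{j+1}=\sigma_j^{513}$ children.

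Distribute the children of each $y$ evenly among its opened roots, class by class. Each root receives at most $2L_{k+1}$ hubs of class $k$ and at most $2L_1$ sinks. Paths lengthen by at most $2D$.

A *group* consists of the hubs of one class that share a parent. By the bounds above, a group of class $j$ has at most $\sigma_j^{1026}$ members.

**Physical links.** Include all edges of all cores. A *link* from $G$ to $G'$ is an edge from a vertex of the core of $G$ to the root of the core of $G'$. Traveling from one core root to the next along a link takes at most

$$2h(G)+d(o(G),o(G'))+h(G')\le\omega(G,G').$$

The same bound holds when an endpoint is a single satellite. Add the following links.

1. Apply $\sigma_j$-ary rewiring, with respect to $\omega$, to every group of class $j$. Each core vertex carries at most one sibling link. The arrangements have depth at most $1026$, so lengths grow by a constant factor.
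2. A parent hub links to the first member of its group.
3. An opened root links only to the first member $G^\ast$ of its highest group, say of class $k$. The core of $G^\ast$ links to the first members of that root's other groups. There are fewer than $k\le\sigma_k$ of them, so each core vertex carries at most one such link. The detour costs at most $2(2\Lambda+2D)$ and occurs at most once on any path.
4. Each sink is linked directly from its parent, which is an opened root or a class-one hub. Any such parent has $M^{O(1)}$ sinks.

The cores are disjoint, so every satellite has out-degree $M^{O(1)}$. Every satellite is reachable from an opened root within length $O(\Lambda)=O(\alpha D)$. Lemma 1 completes the proof. ∎

## Appendix E: Proof of Proposition 5

Write $h=h(F)$. If $h=0$, return $F$. Otherwise put $\lambda=12h/\varepsilon$. Let $c=|\mathcal R|$ under (R1) and $c=C$ under (R2).

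**Segments.** Compute a minimum spanning forest with $c$ components that meets the root requirement. Its weight is $E^\star$. Listing each component in preorder gives $c$ paths, starting at the roots, of total length at most $2E^\star$.

Cut these paths greedily into vertex-disjoint *segments* of length at most $\lambda$. Each cut edge, together with the segment before it, has length greater than $\lambda$. So there are $z\le2E^\star/\lambda$ cuts and $c+z$ segments. Call the first vertex of a segment its *head*.

**Backbones.** In each tree of $F$ that contains a head, designate one head as its anchor. Under (R1), use the root. There are at most $c$ anchors, so we can mark $z$ heads that are not anchors. Also mark the anchor of every tree that now contains a marked head. At most $2z$ heads are marked in total.

In each tree with marked heads, let the *backbone* be the union of the paths from the root to those heads. The backbones have total weight at most $2zh$.

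**Assembly.** Remove all backbone vertices from the segments by shortcutting. If a segment had a marked head and is still nonempty, attach it to the backbone that contains that head. A backbone with $n$ vertices has at least $n+1$ unused positions under the limit of $M-1$ children, so there is room. Every other nonempty segment becomes a separate tree.

Each backbone replaces one anchor segment and absorbs the other marked segments of its tree. Hence there are at most $(c+z)-z=c$ trees. Under (R1), their roots are exactly $\mathcal R$. The forest is therefore feasible.

An attachment point is within distance $2h$ of the segment's original head. So the attaching edge and the shortened segment together exceed the original segment's length by at most $2h$. The height is thus at most $3h+\lambda=(3+12/\varepsilon)h$, and the energy is at most

$$2E^\star+2zh+4zh\le\left(2+\frac{12h}{\lambda}\right)E^\star=(2+\varepsilon)E^\star.\qquad∎$$
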